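# Acceleration by relaxation alone over the fixed point set of an angle-bounded nonexpansive mapping

Claude

*Autonomous unpublished manuscript*

**Abstract**

Methods for variational inequalities over fixed point sets approach the constraint set through relaxed steps $x_{n+1}=(1-\alpha_n)x_n+\alpha_nTx_n$. For general firmly nonexpansive $T$, no choice of weights improves the worst-case order $n^{-1/2}$ of the residual, and no deterministic method improves the order $n^{-1}$. We prove that weights alone pass both limits when $T$ is a nonexpansive mapping on a real Hilbert space, $T$ has a fixed point, and $I-T$ is $\sigma$-angle-bounded. There is an unbounded sequence of weights, depending only on $\sigma$, for which the iterates converge weakly to a fixed point and $\min_{k\le n}\|x_k-Tx_k\|=O(n^{-1-\delta})$, where $\delta=\delta(\sigma)>0$. The angle condition holds for all finite compositions and convex combinations of metric projections and proximal mappings. For such mappings with bounded range, we also treat variational inequalities whose operator is Lipschitz continuous and is either strongly monotone or the gradient of a convex function. With summable step sizes, a prescribed subsequence of the relaxed hybrid steepest descent iterates has residual $O(n^{-1-\delta})$, and all its weak cluster points are solutions. The exponent $\delta$ given by the proof is very small.

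**MSC:** 47H05; 47H09; 47J20; 47J25

**Keywords:** variational inequality problem; fixed point set; strongly nonexpansive mapping; angle-bounded operator; long steps

## 1 Introduction

Let $H$ be a real Hilbert space, $T\colon H\to H$ a nonexpansive mapping, and $A\colon H\to H$ a monotone operator. This paper concerns the problem

$$\text{find } z\in\mathrm{Fix}(T)\text{ such that }\langle y-z,Az\rangle\ge0\text{ for all }y\in\mathrm{Fix}(T),\tag{1}$$

and the speed with which an algorithm for it can approach $\mathrm{Fix}(T)$. Building on the hybrid steepest descent method [1], Iemoto, Hishinuma and Iiduka [2] studied the iteration

$$y_n=T(x_n-r_nAx_n),\qquad x_{n+1}=(1-\alpha_n)x_n+\alpha_ny_n,\tag{2}$$

with weights $\alpha_n\in(0,1]$ bounded away from zero. (Their $\alpha_n$ is our $1-\alpha_n$.) For strongly nonexpansive $T$ and hemicontinuous $A$, they proved weak convergence to a solution if $\{Ax_n\}$ is bounded, $\sum r_n<\infty$, and $\|x_n-y_n\|/r_n\to0$. The last condition is an assumption on the computed sequence.

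Their purpose was to satisfy the constraints early, and their means was to put more weight on $T$. In an experiment with a composition of two projections, the weight $9/10$ did better than $1/2$. This raises a question about the Krasnosel'skiĭ–Mann iteration

$$x_{n+1}=(1-\alpha_n)x_n+\alpha_nTx_n.\tag{3}$$

Can larger weights improve the *order* of convergence for the mappings that describe constraints in practice?

For general nonexpansive mappings they cannot. A constant weight in $(0,1)$ gives $\|x_n-Tx_n\|=O(n^{-1/2})$ [3], and no real weights do better in the worst case (Example 4.1). Halpern's iteration, which keeps an anchor point, gives $O(n^{-1})$ [4]. That order is optimal among deterministic methods in high dimension [5].

More is known under additional structure. Products of orthogonal projections onto linear subspaces have residual $O(n^{-1})$ [6]. Affine problems can be accelerated by choosing steps from spectral information [7]. For nonlinear vector fields, spectral arguments give local acceleration with momentum [8], and global acceleration with momentum is available when a gradient part can be evaluated separately [9]. For problem (1), the recent diagonal method of [10], which allows general monotone operators at both levels, has inner residual $O(n^{-a})$ with $a<1$ under its geometric and boundedness assumptions.

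The closest work is that of Altschuler and Parrilo [11] and Grimmer, Shu and Wang [12]. They discovered that occasional long steps accelerate gradient descent for smooth convex functions. This was extended to proximal gradient and proximal point methods for minimization [13, 14]. Those proofs add up exact inequalities between values of an objective function. For a composition of projections, however, $I-T$ is generally not a gradient. For three or more sets, the limit cycles do not even have a variational characterization [15].

We show that acceleration by long steps does not need an objective function. It suffices that $T$ be nonexpansive with a fixed point and that $I-T$ be angle-bounded in the sense of Brézis and Browder [16]. Theorem 3.1 gives weights in $\{1/2,1,2,4,\dots\}$, fixed in advance from the angle constant, for which (3) converges weakly and

$$\min_{k\le n}\|x_k-Tx_k\|\le \frac{C\,\mathrm{dist}(x_0,\mathrm{Fix}(T))}{n^{1+\delta}}.$$

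Here $C$ and $\delta>0$ depend only on that constant. The theorem applies to cyclic projections onto any finite number of closed convex sets, intersecting or not, whenever the composition has a fixed point. To our knowledge, no rate of this kind has been proved for (3) on a nonlinear class without an objective function.

Theorem 3.2 treats (2) with summable step sizes. It assumes a stronger form of angle-boundedness for $I-T$ and $A$, and that $T$ has bounded range. Its conclusions concern a prescribed subsequence and require no assumption on the computed iterates.

The idea of placing long steps between copies of a shorter schedule comes from [11, 12]. Our analysis is different. We regard a block of steps as one inexact proximal step with a relative error, a viewpoint related to [17]. We then show that a long chain of such steps is almost straight, with a constant that does not depend on the quality of its members.

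Section 2 describes the class of mappings. Section 3 contains the algorithms and their analysis. Section 4 gives examples showing what fails without angle-boundedness or without large weights. Section 5 concludes the paper.

## 2 Preliminaries

We use the following standard facts about a nonexpansive mapping $T\colon H\to H$; see [18].

- The operator $B:=(I-T)/2$ satisfies
$$\|Bx-By\|^2\le\Delta(x,y):=\langle Bx-By,x-y\rangle.\tag{4}$$
- For $\lambda>0$ and $z\in H$, there is a unique $q$ with $q+\lambda Bq=z$. We write $B_\lambda z:=Bq$.
- If $x_n\rightharpoonup x$ and $x_n-Tx_n\to0$, then $x\in\mathrm{Fix}(T)$ (demiclosedness).
- If $\mathrm{Fix}(T)\ne\emptyset$, $x_n-Tx_n\to0$, and $\lim\|x_n-z\|$ exists for each $z\in\mathrm{Fix}(T)$, then $\{x_n\}$ converges weakly to a fixed point (Opial's lemma).
- If $T$ has bounded range, then $\mathrm{Fix}(T)\neq\emptyset$.

### 2.1 Angle-boundedness and strong nonexpansivity

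Let $\sigma\ge1$ and $\eta\ge0$. We call $G\colon H\to H$ *$(\sigma,\eta)$-angle-bounded* if, for all $x,y,z\in H$,

$$\langle Gx-Gy,y-z\rangle+\eta\|Gy-Gz\|^2\le\sigma\langle Gx-Gz,x-z\rangle.\tag{5}$$

For $\eta=0$ this is the classical notion of a *$\sigma$-angle-bounded* operator [16, 19]. The case $(\sigma,\eta)=(1,0)$ is 3-cyclic monotonicity.

Taking $x=z$ in (5) gives $\langle Gy-Gz,y-z\rangle\ge\eta\|Gy-Gz\|^2$. Thus $G$ is monotone, and it is Lipschitz continuous if $\eta>0$. For $r>0$, the operator $rG$ is $(\sigma,\eta/r)$-angle-bounded.

Let $\mathcal S$ be the class of mappings $T$ for which $I-T$ satisfies (5) with some $\sigma$ and some $\eta>1/2$. Such mappings are averaged, and hence strongly nonexpansive [20].

**Example 2.1** Let $G=\nabla f$ be $L$-Lipschitz continuous, with $f$ convex. Put $a:=Gx-Gz$ and $b:=Gy-Gz$. Add the standard inequalities
$$f(v)\ge f(u)+\langle Gu,v-u\rangle+\frac1{2L}\|Gu-Gv\|^2$$
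for $(u,v)=(x,y),(y,z),(z,x)$. Since $\|a\|^2\le L\langle a,x-z\rangle$, we obtain, for $\epsilon\in(0,1)$,
$$\begin{aligned}\langle Gx-Gy,y-z\rangle&\le\langle a,x-z\rangle-\frac{\|a\|^2-\langle a,b\rangle+\|b\|^2}{L}\\&\le\Big(1+\frac1{4\epsilon}\Big)\langle a,x-z\rangle-\frac{1-\epsilon}L\|b\|^2.\end{aligned}$$
Hence (5) holds for every $\eta<1/L$, with a suitable $\sigma$, and $I-r\nabla f\in\mathcal S$ for $0\le r<2/L$.

If $T$ is the proximal mapping of a proper, lower semicontinuous convex function, then $I-T$ is the 1-Lipschitz gradient of its Moreau envelope. So all proximal mappings, including metric projections, belong to $\mathcal S$ with common constants.

**Lemma 2.1** *The class $\mathcal S$ is closed under convex combinations and compositions. The constants of the resulting mapping depend only on those of the given mappings.*

*Proof* Let $G_i=I-T_i$ $(i=1,2)$ satisfy (5) with common constants $\sigma$ and $\eta=1/2+\omega$, where $\omega>0$. Their convex combinations satisfy (5) by the convexity of $\|\cdot\|^2$.

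For $G:=I-T_2T_1=G_1+G_2T_1$, put
$$a_1:=G_1x-G_1z,\qquad a_2:=G_2T_1x-G_2T_1z,$$
and define $b_1,b_2$ in the same way with $y$ in place of $x$. Put $\Delta_1:=\langle a_1,x-z\rangle$ and $\Delta_2:=\langle a_2,T_1x-T_1z\rangle$, so that $\Delta_i\ge\eta\|a_i\|^2$. Since $y-z=T_1y-T_1z+b_1$,
$$\begin{aligned}\langle Gx-Gy,y-z\rangle&\le\sigma(\Delta_1+\Delta_2)-\eta(\|b_1\|^2+\|b_2\|^2)+\langle a_2-b_2,b_1\rangle\\&\le\Big(\sigma+\frac1\omega\Big)(\Delta_1+\Delta_2)-\Big(\frac12+\frac\omega4\Big)\|b_1+b_2\|^2.\end{aligned}$$
Here we used $\langle a_2,b_1\rangle\le\frac\omega2\|b_1\|^2+\frac1{2\omega}\|a_2\|^2$. The assertion follows because
$$\langle Gx-Gz,x-z\rangle=\Delta_1+\Delta_2+\langle a_1,a_2\rangle\ge\frac{2\omega}{1+2\omega}(\Delta_1+\Delta_2).\qquad\square$$

**Example 2.2** Let $P_0,\dots,P_m$ be metric projections onto nonempty closed convex sets, and let $\omega_1,\dots,\omega_m$ be convex weights. Then $P_m\cdots P_1$ and $P_0\sum_i\omega_iP_i$ belong to $\mathcal S$. So does $P_0(I-r\nabla f)$, with $f$ as in Example 2.1 and $0<r<2/L$. These are the three types of constraint mapping that appear in [2].

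### 2.2 Variational inequality

We write $\mathrm{VI}(\mathrm{Fix}(T),A)$ for the solution set of (1). If $A$ is monotone and continuous, Minty's lemma says that $z\in\mathrm{Fix}(T)$ is a solution if and only if $\langle Ay,z-y\rangle\le0$ for all $y\in\mathrm{Fix}(T)$.

Theorem 3.2 requires $A$ to satisfy (5) with some $\eta>0$. Example 2.1 gives one such class, and the operators of [1] give another.

**Example 2.3** If $A$ is $\mu$-strongly monotone and $L$-Lipschitz continuous, then
$$\langle Ax-Ay,y-z\rangle\le L\|x-z\|\|y-z\|-\mu\|y-z\|^2\le\frac{L^2}{2\mu}\|x-z\|^2-\frac\mu2\|y-z\|^2.$$
Thus (5) holds with $\sigma=L^2/\mu^2$ and $\eta=\mu/(2L^2)$.

## 3 Acceleration over the fixed point set

Until the end of the proof of Theorem 3.1, $T$ is nonexpansive and $I-T$ is $\sigma$-angle-bounded. Then $B=(I-T)/2$ is $\sigma$-angle-bounded and satisfies (4).

A *word* $W$ is a finite sequence of positive numbers. We write $|W|$ for its number of entries, use juxtaposition for concatenation, and write $W^m$ for $m$ copies of $W$. To *apply* $W$ to $z$ means to perform the steps $x\mapsto x-hBx$ for its entries $h$, from left to right. The result is denoted by $W(z)$.

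Let $p\ge3$ be an integer, to be chosen in terms of $\sigma$, and let $M:=2^p$. Put $W_k:=(1)^{2^k}$ for $0\le k<p$. For $j\ge0$, define

$$V_j:=(1)\prod_{\nu=0}^{j-1}\big(W_{\nu-a_\nu}\big)^{2^{a_\nu}},\quad a_\nu:=\min\{\nu,j-\nu\},\qquad W_{j+p}:=(2^j)\,V_j\,(W_j)^{M-2}.\tag{6}$$

By induction, the entries of $V_k$ and of $W_k$ each sum to $2^k$. The first entry of $W_{j+p}$ is the long step.

Put $\beta:=\log_M(M-1/2)\in(0.96,1)$. Then

$$|W_k|\le8\cdot2^{\beta k},\qquad|V_j|\le1+10\cdot2^{\beta j}.\tag{7}$$

Indeed, the first bound holds for $k<p$ because $M^{1-\beta}<2$. Inductively,
$$|V_j|\le1+8\cdot2^{\beta j}\sum_{m\ge1}2^{(1-2\beta)m}\le1+10\cdot2^{\beta j},$$
and therefore $|W_{j+p}|\le2+8\cdot2^{\beta j}(M-3/4)\le8\cdot2^{\beta j}M^\beta$.

**Algorithm 3.1**

Step 0. Take $x_0\in H$ and set $n:=0$. Let
$$(h_0,h_1,\dots):=(1)\prod_{\nu=0}^\infty\big(W_{\lceil\nu/2\rceil}\big)^{2^{\lfloor\nu/2\rfloor}}.\tag{8}$$

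Step 1. With $\alpha_n:=h_n/2$, set $x_{n+1}:=(1-\alpha_n)x_n+\alpha_nTx_n$.

Step 2. Increase $n$ by one and return to Step 1.

An index $n$ is a *checkpoint* if $h_{n-1}$ is the last entry of one of the factors $(1)$ or $W_k$ displayed in (8).

The analysis rests on the following notion. Let $s>0$ and $\Gamma\ge1$. A pair $(z,z')$ is an *$(s,\Gamma)$-move* if its *loss* $d:=\|Bz\|^2-\|Bz'\|^2$ is nonnegative and

$$\|z-z'-sBz\|\le\Gamma s\sqrt d,\qquad\|Bz\|^2-\|B_{3s/4}z\|^2\le\Gamma^2d.$$

For $w:=B_{3s/4}z$, monotonicity gives $\langle Bz-w,w\rangle\ge0$. Hence every move satisfies

$$\|Bz-w\|^2\le\|Bz\|^2-\|w\|^2\le\Gamma^2d,\qquad z'=z-sw+e,\quad\|e\|\le2\Gamma s\sqrt d.\tag{9}$$

**Constants.** The letter $C$ denotes constants depending only on $\sigma$. The letter $K$ denotes constants depending only on $\sigma$ and $\Gamma$. Both may change from line to line. The induction works because $C$ does not depend on $\Gamma$.

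We need four lemmas. The first uses only monotonicity.

**Lemma 3.1** *Let $z,x\in H$, $t>0$, $g:=Bz$, and $u:=Bx$.*

(i) *With $\epsilon:=\|(z-x)/t-u\|$, we have $\|g-u\|^2\le2(\|g\|^2-\|u\|^2)+4\epsilon^2$.*

(ii) *Suppose that $d:=\|g\|^2-\|Bz'\|^2\ge0$, $\|u\|\ge\|Bz'\|$, $t\in[7s/8,s]$, $a\ge1$, and*
$$\max\{\|u-g\|,\ \|z-x-tg\|/s,\ \|z-z'-sg\|/s\}\le a\sqrt d.$$
*Then $(z,z')$ is an $(s,6a)$-move.*

*Proof* Assertion (i) follows from
$$0\le\langle g-u,u\rangle+\epsilon\|g-u\|\le\tfrac12(\|g\|^2-\|u\|^2)-\tfrac14\|g-u\|^2+\epsilon^2.$$

For (ii), put $w:=B_{3s/4}z$ and $\theta:=3s/(4t)\le6/7$. Monotonicity at $z-\frac34sw$ and $x$ gives
$$0\le\langle w-u,u-\theta w\rangle+\epsilon\|w-u\|\le\tfrac{1-\theta}2(\|w\|^2-\|u\|^2)+\tfrac12\epsilon^2.$$
Since $\epsilon\le\frac{15}7a\sqrt d$, we get $\|g\|^2-\|w\|^2\le d+7\epsilon^2\le36a^2d$. □

For a unit step $z'=z-Bz$, inequality (4) gives

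$$\|Bz-Bz'\|^2\le\|Bz\|^2-\|Bz'\|^2.\tag{10}$$

Taking $x=z'$ in Lemma 3.1(ii) shows that a unit step is a $(1,6)$-move.

The next lemma is the only place where angle-boundedness is used directly.

**Lemma 3.2** *Let $(z_i,z_{i+1})$, $0\le i<n$, be $(s,\Gamma)$-moves. Put $g_i:=Bz_i$, $v_i:=(z_i-z_{i+1})/s$, and $d:=\|g_0\|^2-\|g_n\|^2$. Then*

$$\frac1n\sum_{i=0}^{n-1}\big(\|g_i-g_0\|+\|v_i-g_0\|\big)\le\big(C+Kn^{-1/4}\big)\sqrt d.\tag{11}$$

*Proof* We will not use (4), so we may replace $B$ by $sB$ and assume that $s=1$. Let $w_i:=B_{3/4}z_i$ for $0\le i<n$. There are four steps:

(a) Estimate the differences of consecutive $w_i$.

(b) Estimate the oscillation of $w_i$ on intervals away from the ends.

(c) Extend this estimate to the whole interval.

(d) Deduce (11).

(a) Let $d_i$ and $e_i$ be the loss and the error in (9) for the move $(z_i,z_{i+1})$. Put
$$q_i:=z_i-\tfrac34w_i,\qquad\rho_i:=\|g_i\|^2-\|w_i\|^2\in[0,\Gamma^2d_i].$$
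Then $Bq_i=w_i$ and
$$q_{i-1}-q_i=w_i+\xi_i,\qquad\xi_i:=\tfrac14(w_{i-1}-w_i)-e_{i-1}.$$
By monotonicity,
$$0\le\tfrac12(\|w_{i-1}\|^2-\|w_i\|^2)-\tfrac14\|w_{i-1}-w_i\|^2-\langle w_{i-1}-w_i,e_{i-1}\rangle.$$
Also, $\|w_{i-1}\|^2-\|w_i\|^2\le d_{i-1}+\rho_i$. Young's inequality and summation give

$$\sum\|w_{i-1}-w_i\|^2+\sum\|\xi_i\|^2+\sum\rho_i+\sum\|e_i\|^2\le Kd.\tag{12}$$

(b) For integers $1\le a\le k<n$, define
$$E_a(k):=\frac1a\sum_{i=k-a+1}^k\big(\langle w_i-w_k,q_{i-1}-q_i\rangle+\|\xi_i\|^2+\rho_i\big).$$
For $i\le k$, we have $\|w_k\|^2\le\|g_i\|^2=\|w_i\|^2+\rho_i$. Hence
$$\langle w_i-w_k,w_i\rangle\ge\tfrac12\|w_i-w_k\|^2-\tfrac12\rho_i,$$
and Young's inequality yields

$$E_a(k)\ge\frac1{4a}\sum_{i=k-a+1}^k\|w_i-w_k\|^2\ge0.\tag{13}$$

The estimates in (a) also give $\sum_kE_2(k)\le Kd$. By angle-boundedness,

$$\begin{aligned}2E_{2a}(k)-E_a(k)-E_a(k-a)&=\frac1a\langle w_k-w_{k-a},q_{k-a}-q_{k-2a}\rangle\\&\le\frac\sigma a\Delta(q_{k-2a},q_k).\end{aligned}\tag{14}$$

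We now bound the last term. Let $a$ be even and $k\ge3a$, and put $F_a(k):=\sum_{i=0}^4E_a(k-ia/2)$. Successive windows in this sum share $a/2$ indices. So (13) and the triangle inequality give

$$\|w_{k-2a}-w_k\|^2+\frac1a\sum_{i=k-2a+1}^k\|w_i-w_k\|^2\le CF_a(k).\tag{15}$$

Let $S_k$ and $\Xi_k$ be the sums of $w_i$ and of $\xi_i$, respectively, over $k-2a<i\le k$. Then $q_{k-2a}-q_k=S_k+\Xi_k$ and $w_{k-2a}-w_k=S_{k-1}-S_k$. Therefore,

$$\Delta(q_{k-2a},q_k)\le\tfrac12(\|S_{k-1}\|^2-\|S_k\|^2)+C\sqrt{F_a(k)}\,\|\Xi_k\|.\tag{16}$$

By (12), $\sum_k\|\Xi_k\|^2\le Ka^2d$. With sums over the same window, we have the identity
$$\|S_k\|^2=2a\sum\|w_i\|^2-2a\sum\|w_i-S_k/(2a)\|^2.$$
Together with (12) and (15), it gives

$$4a^2\|g_n\|^2-Kad-Ca^2F_a(k)\le\|S_k\|^2\le4a^2\|g_0\|^2.\tag{17}$$

Let $J$ be an interval of $|J|$ integers at distance at least $40|J|$ from both $0$ and $n$. Choose $\ell=2^m$ with $2|J|\le\ell<4|J|$. Let $J_\ell$ consist of the $\ell/2$ consecutive integers beginning at $\max J$.

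For $a=\ell/2,\ell/4,\dots,2$, obtain $J_a$ from $J_{2a}$ by adding $L_a:=\lceil2\sqrt{a\ell}\rceil$ integers on each side. We have $L_a\ge2a$ and $\sum L_a<8\ell$, so all indices used below are in range.

Put $U_a:=\sum_{k\in J_a}E_a(k)$. The sum of $F_a(k)$ over $\min J_{2a}\le k\le\max J_a$ is at most $5U_a$. Hence one of the integers added on the right, say $k^*$, satisfies $F_a(k^*)\le5U_a/L_a$. Sum (16) from $\min J_{2a}$ to $k^*$, and use (17) and $\Delta\ge0$. This gives
$$\sum_{k\in J_{2a}}\Delta(q_{k-2a},q_k)\le2a^2d+Kad+\frac{Ca^2}{L_a}U_a+Ka\sqrt{dU_a}.$$
Summing (14) over $J_{2a}$ and applying Young's inequality, we find that
$$U_{2a}\le\Big(1+C\sqrt{a/\ell}+\frac1m\Big)U_a+Cad+Kmd.$$
The product of the factors in parentheses over $a=2,4,\dots,\ell/2$ is at most $C$. Since $U_2\le Kd$, it follows that $U_\ell\le(C\ell+Km^2)d$.

Thus some $k\in J_\ell$ has $E_\ell(k)\le(C+Km^2/\ell)d$. Its window contains $J$, so (13) gives

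$$\frac1{|J|}\sum_{i\in J}\|w_i-w_k\|\le\big(C+K|J|^{-1/4}\big)\sqrt d.\tag{18}$$

(c) We use the usual Whitney chain argument. Put $w(t):=w_{\lfloor t\rfloor}$ on $(0,n)$. For a real interval $J$, let $w_J$ be the mean of $w$ on $J$. If $J$ is at distance at least $100|J|$ from $0$ and $n$, then

$$\frac1{|J|}\int_J\|w-w_J\|\,dt\le\big(C+K|J|^{-1/4}\big)\sqrt d.\tag{19}$$

This follows from (18) if $|J|>2$, and from (12) otherwise.

Let $\kappa:=0.999$, and cut $(0,n)$ at the points $\frac n2\kappa^i$ and $n-\frac n2\kappa^i$, $i\ge0$. Neighboring pieces have comparable lengths, and (19) applies to their union. It therefore bounds the difference of their means as well.

Let $\bar w$ be the mean on one of the two central pieces. On the $i$th piece from the center, the mean of $\|w-\bar w\|$ is at most $(i+1)(C+K(n\kappa^i)^{-1/4})\sqrt d$. This piece has length at most $n\kappa^i$. Summing over the pieces gives
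$$\frac1n\sum_{i<n}\|w_i-\bar w\|\le\big(C+Kn^{-1/4}\big)\sqrt d.$$

(d) By (9), (12) and the Cauchy–Schwarz inequality, we now have
$$\frac1n\sum_{i<n}\big(\|g_i-\bar w\|+\|v_i-\bar w\|\big)\le\gamma\sqrt d,\qquad\gamma=C+Kn^{-1/4}.$$
For $n=1$, (11) follows from the definition of a move. For $n\ge2$, choose $k\in[n/2,n)$ with $\|g_k-\bar w\|\le3\gamma\sqrt d$. Then $\|(z_0-z_k)/k-g_k\|\le5\gamma\sqrt d$. Lemma 3.1(i) gives $\|g_0-\bar w\|\le C(1+\gamma)\sqrt d$, and (11) follows. □

A long step may increase the residual greatly. The word $V_j$ repairs this by using small moves first. Keeping small scales well separated from a large one in this way is reminiscent of the good cubes of [21].

A *ramp of order $j$* from $y$ begins with the unit step $y_0:=y-By$. For $0\le\nu<j$, its *stage $\nu$* goes from $y_\nu$ to $y_{\nu+1}$ by $m_\nu$ consecutive $(2^\nu/m_\nu,\Gamma)$-moves. We require each $m_\nu$ to be a power of two and
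$$\sum_\nu m_\nu^{-1/2}\le7.$$
Each endpoint of a move has a *time*, namely the sum of the preceding sizes. Thus $y$ has time $0$ and $y_\nu$ has time $2^\nu$.

**Lemma 3.3** *Consider a ramp of order $j$ from $y$, and put $s:=2^j$. Let $z,x\in H$, $t\ge2s$, $c:=(z-x)/t$, and $0\le\mu\le\|By_j\|$. Suppose that $Y\ge0$ satisfies*
$$\max\{\|Bz-c\|,\ \|Bx-c\|,\ \|y-z+sc\|/s\}\le Y,$$
$$\|Bz\|^2-\min\{\|Bx\|^2,\mu^2\}\le Y^2.$$
*Then, for every endpoint $v$ with time $\tau$, and for $0\le\nu\le j$,*
$$\|v-z+(s+\tau)c\|\le KsY,\qquad2^\nu\sqrt{\|By_\nu\|^2-\mu^2}\le KsY.$$

*Proof* Put $g:=Bz$ and $u:=Bx$. To any point $v$ and any $\tau\in[0,s]$, associate
$$\zeta:=v-z+(s+\tau)c,\qquad N:=\sqrt{\|\zeta\|^2+s^2Y^2}.$$
Let $N_\nu$ be the maximum of $N$ over the endpoints up to $y_\nu$, each taken with its own time. Put $D_\nu:=\sqrt{\|By_\nu\|^2-\mu^2}$. There are three steps:

(a) Compare an arbitrary point with $z$ and $x$.

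(b) Estimate $N_{\nu+1}$.

(c) Estimate $D_{\nu+1}$ and combine the bounds.

(a) Put $\theta:=(s+\tau)/t\in(0,1]$ and $g_\theta:=(1-\theta)g+\theta u$. Then $\|g_\theta-c\|\le Y$, and
$$2\langle g-u,c\rangle=\|g\|^2-\|u\|^2-\|g-c\|^2+\|u-c\|^2\le2Y^2.$$
By (4),

$$\begin{aligned}\|Bv-g_\theta\|^2&\le(1-\theta)\Delta(v,z)+\theta\Delta(v,x)\\&=\langle Bv-g_\theta,\zeta\rangle+(s+\tau)(1-\theta)\langle g-u,c\rangle\\&\le\langle Bv-g_\theta,\zeta\rangle+2sY^2.\end{aligned}\tag{20}$$

In particular,

$$\langle Bv-c,\zeta\rangle\ge-Y\|\zeta\|-2sY^2.\tag{21}$$

Moreover, $\Delta(v,z)\ge0$ gives $\langle Bv-g,c\rangle\le\|Bv-g\|\|\zeta\|/s$. Since
$$\|Bv\|^2-\|g\|^2=\|Bv-c\|^2-\|g-c\|^2+2\langle Bv-g,c\rangle,$$
we obtain

$$\|Bv\|^2-\mu^2\le\big(\|Bv-c\|+Y+\|\zeta\|/s\big)^2.\tag{22}$$

Take $v=y$ and $\tau=0$. Then (20) gives $\|By-g_\theta\|\le2sY$, and so $\|By-c\|\le3sY$. Using (10) and (22), we conclude that $N_0\le5sY$ and $D_0\le5sY$.

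(b) Consider a move of size $a$ and loss $d$ starting at $v$ at time $\tau$. Put $w:=B_{3a/4}v$ and $b:=w-c$. Apply (21) to $v-\frac34aw$ at time $\tau+\frac34a$; its associated vector is $\zeta-\frac34ab$. We get
$$\begin{aligned}\|\zeta-ab\|^2&=\|\zeta\|^2-2a\langle b,\zeta-\tfrac34ab\rangle-\tfrac12a^2\|b\|^2\\&\le\|\zeta\|^2+2aY\|\zeta\|+4asY^2+\tfrac98a^2Y^2\\&\le\|\zeta\|^2+7(a/s)N^2.\end{aligned}$$
By (9), the value of $N$ after the move is at most $(1+4a/s)N+2\Gamma a\sqrt d$. The losses in stage $\nu$ sum to at most $D_\nu^2$. The Cauchy–Schwarz inequality therefore gives

$$N_{\nu+1}\le e^{4\cdot2^{\nu-j}}\big(N_\nu+2\Gamma m_\nu^{-1/2}2^\nu D_\nu\big).\tag{23}$$

(c) Let $\gamma\ge1$ bound the factor $C+Kn^{-1/4}$ in (11) for all $n\ge1$. Let $L$ be the least power of two with $L\ge16\gamma^2$.

If $m_\nu\ge L$, divide stage $\nu$ into $L$ equal chains. One of them, from $v$ to $v'$ say, has total loss at most $D_\nu^2/L$. Lemma 3.2 gives
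$$\|L2^{-\nu}(v-v')-Bv\|\le D_\nu/4.$$
Also, $\|L2^{-\nu}(v-v')-c\|\le2L2^{-\nu}N_{\nu+1}$. Since $\|By_{\nu+1}\|\le\|Bv\|$, (22) yields

$$D_{\nu+1}\le D_\nu/4+4L2^{-\nu}N_{\nu+1}.\tag{24}$$

Set
$$Z_\nu:=\max\Big\{N_\nu,\frac{2^\nu D_\nu}{16L}\Big\},\qquad f_\nu:=e^{4\cdot2^{\nu-j}}\big(1+32L\Gamma m_\nu^{-1/2}\big).$$
If $m_\nu\ge L$, then (23) and (24) give $Z_{\nu+1}\le f_\nu Z_\nu$. If $m_\nu<L$, the same inequality follows from (23), $D_{\nu+1}\le D_\nu$, and $f_\nu\ge2$.

Finally, $\prod f_\nu\le\exp(4+224L\Gamma)$ and $Z_0\le5sY$. This proves both estimates. □

We can now show that the constant $\Gamma$ does not deteriorate along the recursion (6).

**Lemma 3.4** *There are $\Gamma$, $p$, and $C$, depending only on $\sigma$, with the following property. For every $k\ge0$ and $z\in H$, the pair $(z,W_k(z))$ is a $(2^k,\Gamma)$-move, and all intermediate iterates lie within distance $C2^k\|Bz\|$ of $z$.*

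*Proof* There are five steps:

(a) Treat words consisting of unit steps.

(b) Find a nearly straight part of the trajectory after the long step.

(c) Show that the total loss is nonnegative and controls that part.

(d) Choose $\Gamma$ and $p$.

(e) Bound the intermediate iterates.

(a) Consider $n$ unit steps, with the notation of Lemma 3.2. That lemma, with $\Gamma=6$, gives $\sum_{i<n}\|g_i-g_0\|\le Cn\sqrt d$. Hence $\|z_0-z_i-ig_0\|\le Cn\sqrt d$ for all $i\le n$.

Some integer $i\in[7n/8,n]$ satisfies $\|g_{i-1}-g_0\|\le C\sqrt d$. By (10), it also satisfies $\|g_i-g_0\|\le C\sqrt d$. Lemma 3.1(ii), with $x=z_i$, shows that $(z_0,z_n)$ is an $(n,C_1)$-move, where $C_1$ depends only on $\sigma$.

(b) For now, let $\Gamma\ge1$ be arbitrary. Suppose that $W_k$ produces $(2^k,\Gamma)$-moves for all $k\le j$. Then $V_j$ produces a ramp, since $2\sum_{i\ge0}2^{-i/2}<7$.

Apply $W_{j+p}$ to $z$, and put $s:=2^j$ and $g:=Bz$. The long step leads to $y:=z-sg$. Write
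$$z_2:=V_j(y),\qquad z_{i+1}:=W_j(z_i)\quad(2\le i<M),$$
and put $g_i:=Bz_i$ and $v_i:=(z_i-z_{i+1})/s$. Define
$$d:=\|g\|^2-\|g_M\|^2,\qquad P:=\sqrt{\|g_2\|^2-\|g_M\|^2}.$$
The sign of $d$ is not yet known.

Let $R\ge4$ be an integer, to be fixed in (c), and suppose that $M\ge4R^R$. Among the $R$ index ranges $[2R^{\nu-1},2R^\nu]$, $1\le\nu\le R$, one has total loss at most $P^2/R$. Call it $[m,n]$, so that $n=Rm$. Lemma 3.2 gives

$$\sum_{i=m}^{n-1}\big(\|g_i-g_m\|+\|v_i-g_m\|\big)\le\frac{KnP}{\sqrt R}.\tag{25}$$

It also gives
$$\sum_{i=2}^{n-1}\|v_i-g_2\|\le KnP,\qquad\sum_{i=2}^{m-1}\|v_i-g_2\|\le KmP.$$
Comparing the first of these with (25) shows that $\|g_m-g_2\|\le KP$. The second then gives $\sum_{i=2}^{m-1}\|v_i-g_m\|\le KnP/R$.

By (25), there is an integer $l\in[n/2,n)$ with $\|g_l-g_m\|\le KP/\sqrt R$. Thus $l\ge R$ and

$$\|z_2-z_l-(l-2)sg_l\|\le\frac{KlsP}{\sqrt R}.\tag{26}$$

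(c) Put $c:=(z-z_l)/(ls)$ and $\epsilon:=\|c-g_l\|$. By Lemma 3.1(i), we may define $Q\ge0$ by

$$Q^2:=d+2\epsilon^2\ge\tfrac12\|g-g_l\|^2+\big(\|g_l\|^2-\|g_M\|^2\big)\ge0.\tag{27}$$

Note that $\|g-c\|\le\sqrt2Q+\epsilon$ and $d\le Q^2$. Hence Lemma 3.3 applies with $x=z_l$, $t=ls$, $\mu=\|g_M\|$, and $Y=2Q+\epsilon$. It gives
$$P\le KY,\qquad\|z-z_2-2sc\|\le KsY.$$
Now
$$(l-2)s(c-g_l)=(z-z_2-2sc)+\big(z_2-z_l-(l-2)sg_l\big).$$
Together with (26), this implies $\epsilon\le K(2Q+\epsilon)/\sqrt R$.

Fix $R$, in terms of $\sigma$ and $\Gamma$, so that this factor $K/\sqrt R$ is at most $1/5$. Then $\epsilon\le Q/2$, and (27) gives $Q^2\le2d$. Consequently,

$$d\ge0,\qquad\epsilon\le\sqrt d,\qquad\|g-g_l\|\le2\sqrt d,\qquad\|g_l\|^2-\|g_M\|^2\le2d.\tag{28}$$

(d) The chain $z_l,\dots,z_M$ has at least $M/2$ moves. If $M$ is large enough in terms of $\sigma$ and $\Gamma$, the term $K(M-l)^{-1/4}$ in Lemma 3.2 is at most $1$. That lemma and (28) then give
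$$\sum_{i=l}^{M-1}\big(\|g_i-g\|+\|v_i-g\|\big)\le CM\sqrt d.$$
Also, $\|z-z_l-lsg\|\le3ls\sqrt d$ by (28). Thus $\|z-z_i-isg\|\le CMs\sqrt d$ for $l\le i\le M$, and some $i\in[7M/8,M)$ satisfies $\|g_i-g\|\le C\sqrt d$.

By Lemma 3.1(ii), $(z,z_M)$ is an $(Ms,C_2)$-move, where $C_2$ depends only on $\sigma$.

We now fix $\Gamma:=\max\{C_1,C_2\}$, then $R$, and then a sufficiently large $p$. Induction on $k$ proves the first assertion.

(e) For $k<p$, the intermediate iterates lie within $2^k\|Bz\|$ of $z$, by (10).

For $W_{j+p}$, apply Lemma 3.3 with $x=z$, $c=0$, $\mu=0$, and $Y=\|g\|$. This bounds the points of the ramp and gives $\|g_i\|\le K\|g\|$ for $2\le i\le M$. Also, $\|z_i-z_{i+1}\|\le(1+\Gamma)s\|g_i\|$.

Hence there is $K_0\ge1$, independent of $j$ and $p$, such that all endpoints of the factors in (6) lie within $K_0Ms\|g\|$ of $z$, and each factor $W_k$ starts at a point $v$ with $2^k\|Bv\|\le K_0s\|g\|$.

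Suppose that the second assertion holds with constant $2K_0$ for the shorter words. Then it holds for $W_{j+p}$ with constant $K_0+2K_0^2/M$. We take $p$ large enough that $M\ge2K_0$, which closes the induction. □

From now on, $p$ is as in Lemma 3.4, and
$$\delta:=\frac{1-\beta}{1+\beta}>0.$$

**Theorem 3.1** *Let $T\colon H\to H$ be nonexpansive with $\mathrm{Fix}(T)\ne\emptyset$, and let $I-T$ be $\sigma$-angle-bounded. Let $\{x_n\}$ be generated by Algorithm 3.1, and let $n'$ denote the last checkpoint not exceeding $n$. There is a constant $C$, depending only on $\sigma$, such that, for all $z\in\mathrm{Fix}(T)$ and $n\ge1$,*
$$\|x_{n'}-Tx_{n'}\|\le\frac{C\|x_0-z\|}{n^{1+\delta}},\qquad\|x_n-z\|\le C\|x_0-z\|.$$
*Moreover, the whole sequence $\{x_n\}$ converges weakly to a point of $\mathrm{Fix}(T)$.*

*Proof* Put $D:=\|x_0-z\|$. There are three steps:

(a) Estimate the residual at the checkpoints.

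(b) Bound the other iterates.

(c) Establish weak convergence.

(a) By Lemma 3.4, the part of (8) ending with stage $j-1$ produces a ramp of order $j$. Apply Lemma 3.3 with $x=z$, $c=0$, $\mu=0$, and $Y=D/2^j$. Since $j$ is arbitrary, every checkpoint iterate $v$ in stage $\nu$ satisfies

$$\|v-z\|\le CD,\qquad\|Bv\|\le C2^{-\nu}D.\tag{29}$$

Suppose that the word starting at $x_{n'}$ belongs to stage $\nu$. By (7),
$$n\le1+8\sum_{i=0}^\nu2^{\lfloor i/2\rfloor+\beta\lceil i/2\rceil}\le C2^{\nu(1+\beta)/2}.$$
Thus $2^{-\nu}\le Cn^{-1-\delta}$, and the first estimate follows.

(b) Lemma 3.4 and (29) give

$$\|x_n-x_{n'}\|\le C2^{\lceil\nu/2\rceil}\|Bx_{n'}\|\le C2^{-\nu/2}D.\tag{30}$$

This proves the second estimate.

(c) Consider a move $v'=v-aw+e$ between consecutive checkpoints, written as in (9). Since $Bz=0$, monotonicity gives $\langle w,v-\frac34aw-z\rangle\ge0$. Hence $\|v-aw-z\|\le\|v-z\|$, and so
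$$\|v'-z\|\le\|v-z\|+\|e\|.$$
By (9), (29) and the Cauchy–Schwarz inequality, the errors $\|e\|$ in stage $\nu$ sum to at most $C2^{-\nu/4}D$. Their total is finite. Thus $\lim\|x_{n'}-z\|$ exists for every $z\in\mathrm{Fix}(T)$.

By Opial's lemma, the checkpoint iterates converge weakly to a fixed point. By (30), so does the whole sequence. □

**Remark 3.1** The checkpoints are known in advance. The algorithm keeps no earlier iterate and performs no test. It uses $T$ only through its values, so it needs no access to the factors of a composition.

**Remark 3.2** The same application of Lemma 3.3 to the word $V_j$ shows that $x':=V_j(x)$ satisfies

$$\|x'-Tx'\|\le C2^{-j}\,\mathrm{dist}(x,\mathrm{Fix}(T)).\tag{31}$$

We turn to problem (1). Let $T\in\mathcal S$, and let $A$ satisfy (5) with some $\eta>0$. By Lemma 2.1, the mappings $T(I-rA)$, $0<r\le\eta$, belong to $\mathcal S$ with a common constant $\sigma$. Take $p$, $\beta$, $\delta$, and the words $V_j$ for this $\sigma$. Put $\vartheta:=(1+\beta)/2$.

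**Algorithm 3.2**

Step 0. Take $x_0\in H$ and set $j:=0$.

Step 1. Starting from the current iterate, perform $|V_j|$ steps of (2). Use the step size $r_n=r^{(j)}:=\eta2^{-\vartheta j}$, and let the numbers $2\alpha_n$ be the successive entries of $V_j$. Call the resulting iterate $u_j=x_{n_j}$.

Step 2. Increase $j$ by one and return to Step 1.

**Theorem 3.2** *Let $T\in\mathcal S$ have bounded range, and let $A$ satisfy (5) with $\eta>0$. Then Algorithm 3.2 has $\sum r_n<\infty$, and*
$$\frac{\|u_j-T(u_j-r^{(j)}Au_j)\|}{r^{(j)}}=O(n_j^{-\delta}),\qquad\|u_j-Tu_j\|=O(n_j^{-1-\delta}),$$
$$\sup_{y\in\mathrm{Fix}(T)}\langle Au_j,u_j-y\rangle\le O(n_j^{-\delta}).$$
*The sequence $\{u_j\}$ is bounded, and all its weak cluster points belong to $\mathrm{VI}(\mathrm{Fix}(T),A)$. It converges weakly if the solution is unique, and strongly if $A$ is strongly monotone.*

*Proof* By (7) and $\vartheta>\beta$, we have $\sum r_n=\sum_j|V_j|r^{(j)}<\infty$. Put $T_j:=T(I-r^{(j)}A)$. There are three further steps:

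(a) Estimate $\|u_j-T_ju_j\|$.

(b) Derive the stated rates.

(c) Identify the cluster points.

(a) Let $\Omega$ be the range of $T$, and let $D$ be its diameter. Each $T_j$ has a fixed point, and that point lies in $\Omega$. With $u_{-1}:=x_0$, (31) gives
$$\mathrm{dist}(u_j,\Omega)\le\|u_j-T_ju_j\|\le C2^{-j}\big(\mathrm{dist}(u_{j-1},\Omega)+D\big).$$
Eventually $C2^{-j}\le1/2$. Hence $\{u_j\}$ and $\{Au_j\}$ are bounded, and $\|u_j-T_ju_j\|=O(2^{-j})$.

(b) We have
$$\|u_j-Tu_j\|\le\|u_j-T_ju_j\|+r^{(j)}\|Au_j\|=O(2^{-\vartheta j}).$$
For $y\in\mathrm{Fix}(T)$, nonexpansivity gives $\|T_ju_j-y\|\le\|u_j-r^{(j)}Au_j-y\|$. Squaring, we obtain
$$2\langle Au_j,u_j-y\rangle\le\frac{\|u_j-y\|^2-\|T_ju_j-y\|^2}{r^{(j)}}+r^{(j)}\|Au_j\|^2\le O\big(2^{-(1-\vartheta)j}\big).$$
The bound is uniform in $y$, because $\mathrm{Fix}(T)\subset\Omega$. The three rates follow from $n_j=O(2^{\beta j})$ and
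$$\frac\vartheta\beta-1=\frac{1-\vartheta}\beta\ge\delta.$$

(c) Let $z$ be a weak cluster point. By demiclosedness, $z\in\mathrm{Fix}(T)$. For $y\in\mathrm{Fix}(T)$, monotonicity gives $\langle Ay,u_j-y\rangle\le\langle Au_j,u_j-y\rangle$. So $\langle Ay,z-y\rangle\le0$, and $z$ is a solution by Minty's lemma.

If the solution is unique, then $u_j\rightharpoonup z$. If $A$ is $\mu$-strongly monotone, the solution is unique and
$$\mu\|u_j-z\|^2\le\langle Au_j,u_j-z\rangle-\langle Az,u_j-z\rangle.$$
The right-hand side has nonpositive upper limit, so $u_j\to z$. □

**Remark 3.3** The first estimate in Theorem 3.2 proves, at the end of each block and for the step size of that block, the condition that is assumed in [2]. The theorem does not cover arbitrary monotone hemicontinuous operators. Its bounded range assumption holds whenever the last mapping applied in $T$ is the projection onto a bounded set.

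We record two consequences for the fixed point problem. The first gives a sublinear dependence on the condition number.

**Corollary 3.1** *Let $T$ be as in Theorem 3.1. Suppose that $\mathrm{dist}(x,\mathrm{Fix}(T))\le\Lambda\|x-Tx\|$ for all $x\in H$, where $\Lambda\ge1$. Then there are periodic weights, depending only on $\sigma$ and $\Lambda$, such that each period of (3) at least halves the distance to $\mathrm{Fix}(T)$. The period is at most $C\Lambda^\beta$, where $\beta<1$.*

*Proof* Repeat $V_j$, where $j$ is the least nonnegative integer with $C2^{-j}\Lambda\le1/2$ for the constant in (31). Then use (7). □

The second shows that one sequence of weights beats the order $n^{-1}$ for all angle constants at once.

**Corollary 3.2** *Let $\epsilon_n>0$ and $\epsilon_n\to0$. There is a sequence of positive weights for which (3) satisfies*
$$\min_{k\le n}\|x_k-Tx_k\|=O(n^{-1-\epsilon_n})$$
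*for every starting point and every nonexpansive $T$ such that $\mathrm{Fix}(T)\ne\emptyset$ and $I-T$ is angle-bounded. The implied constant may depend on $T$ and $x_0$.*

*Proof* Let $C_m\ge1$ and $\delta_m\in(0,1)$ be the constants of Theorem 3.1 for $\sigma=m$. Choose integers $0=N_0<N_1<\cdots$ with $N_m\ge2N_{m-1}$ such that, for $m\ge2$,
$$C_1\cdots C_m\le n^{\delta_m-\epsilon_n}\quad\text{whenever }n\ge N_{m-1}.$$
At index $N_{m-1}$, restart Algorithm 3.1 with $\sigma=m$.

For a given $T$, Theorem 3.1 applies to all but finitely many of these runs. If $2N_{m-1}\le n<2N_m$, at least $n/4$ steps of the $m$th run have been completed. For large $m$, the two estimates of the theorem therefore bound the smallest residual by a fixed multiple of $C_1\cdots C_mn^{-1-\delta_m}$. □

## 4 Examples

The following examples show why angle-boundedness and large weights are needed.

**Example 4.1** (Firm nonexpansivity is not enough) Regard $H=\ell^2(\mathbb N;\mathbb C)$ as a real Hilbert space. Choose $\lambda_n\in\mathbb C$ with $\mathrm{Re}\,\lambda_n=|\lambda_n|^2=1/(n+1)$, and let $T$ multiply the $n$th coordinate by $1-\lambda_n$. This direct sum of the usual rotation examples is firmly nonexpansive.

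For every real $\alpha$,
$$|1-\alpha\lambda_n|^2=1-\frac{\alpha(2-\alpha)}{n+1}\ge\frac n{n+1}.$$
Let $x_0$ be the $n$th unit vector. Then $\mathrm{dist}(x_0,\mathrm{Fix}(T))=1$, and every choice of real weights in (3), even an adaptive one, gives
$$\min_{k\le n}\|x_k-Tx_k\|\ge\frac1{\sqrt{e(n+1)}}.$$

**Example 4.2** (Bounded weights are not enough) Suppose that $|\alpha_k|\le a$ for all $k$, where $a\ge1$. Let $T=P_2P_1$, where $P_1$ and $P_2$ project onto two lines through the origin of $\mathbb R^2$. Choose their angle $\phi$ so that $\sin^2\phi=1/(2an)$.

On the second line, $I-T$ acts as multiplication by $1/(2an)$. For a unit vector $x_0$ on that line, we have $\|x_k\|\ge(1-1/(2n))^n\ge1/2$ for $k\le n$. Hence
$$\min_{k\le n}\|x_k-Tx_k\|\ge\frac1{4an}.$$
So the weights in Theorem 3.1 must be unbounded, already for compositions of two projections.

**Example 4.3** (Summable step sizes fail with the usual weights) Let $r_n>0$, $\sum r_n<\infty$, and $\alpha_n\in[0,1]$. Take $H=\mathbb R$, $A\equiv1$, and $T=P_{[0,b]}$, where $b>\sum r_n$. The only solution of (1) is $0$.

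Starting from $x_0=b$, iteration (2) satisfies $x_n\ge b-\sum r_k>0$ for all $n$. This instance meets the hypotheses of Theorem 3.2.

## 5 Conclusion

Larger weights can change the order of convergence of the Krasnosel'skiĭ–Mann iteration. If a nonexpansive mapping $T$ has a fixed point and $I-T$ is angle-bounded, predetermined weights give weak convergence and a residual $O(n^{-1-\delta})$ at known indices. This covers finite compositions and convex combinations of projections and proximal mappings that have a fixed point.

For $T\in\mathcal S$ with bounded range and $A$ satisfying (5) with $\eta>0$, the same construction makes summable step sizes sufficient for the variational inequality, in the subsequential sense of Theorem 3.2.

The exponent produced by the proof is far too small for computational use. Determining the best exponent for a given angle constant remains open.
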